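# A short proof of posterior fidelity for hierarchical-matrix Gaussian process samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression becomes practical for large samples when the kernel matrix is replaced by a hierarchical matrix. Moran and Wheeler built a Gibbs sampler on this idea. They showed that, with $n$ observations and entrywise matrix error $\varepsilon$, the Kullback–Leibler (KL) divergence between the exact and approximate posteriors is at most $c_1n^2\varepsilon+c_2n^{5/2}\varepsilon+c_3n^3\varepsilon^2$. We prove their theorem in a few lines, using no determinants and no eigenvalue perturbation theorems. The two posteriors have the same linear term in their exponents, so the sum of the two directed divergences is the difference between two expectations of one quadratic form. The Cauchy–Schwarz inequality then gives the result, with $c_1=c_2=0$ and an explicit $c_3$.

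## 1 Introduction

Bayesian regression with a GP prior has a closed-form posterior, but drawing from it by dense linear algebra takes $\mathcal O(n^3)$ operations. Scalable methods therefore substitute a structured matrix for the kernel matrix, and one needs to know how far the substitution moves the posterior.

Moran and Wheeler [1] answer this question for their fast increased fidelity approximate GP (FIFA-GP), which uses hierarchical matrices ($\mathcal H$-matrices). Their main result, Theorem 4.2 of [1], provides $\mathcal H$-matrix approximations with entrywise error at most $\varepsilon$ for which the exact posterior $\mathcal P$ and approximate posterior $\mathcal Q$ satisfy

$$
\mathcal D_{KL}(\mathcal P\|\mathcal Q)\le c_1n^2\varepsilon+c_2n^{5/2}\varepsilon+c_3n^3\varepsilon^2. \tag{1}
$$

Their proof, which takes several pages, estimates the three terms of the Gaussian KL formula separately.

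We avoid that formula. Adding the reverse divergence cancels the normalizing constants. What remains is controlled by the product of the change in precision and the change in covariance, and each of these is of order $n\varepsilon$.

Section 2 fixes the model and reviews earlier bounds, and Section 3 recalls the matrix format. Section 4 states the results and Section 5 discusses their scope. Proofs are collected in the Appendix; Section 6.1 contains the whole proof of (1).

## 2 Gaussian process models

### 2.1 Exact and approximate posteriors

Let $\boldsymbol f\sim \mathrm N(0,K)$ and $\boldsymbol y\mid\boldsymbol f\sim\mathrm N(\boldsymbol f,\tau^{-1}I)$, where $\tau>0$ is the noise precision and $K$ is an $n\times n$ kernel matrix. With $M=\tau K+I$, the posterior of $\boldsymbol f$ is

$$
\mathcal P=\mathrm N(\mu,\Sigma),\qquad \Sigma=KM^{-1}=M^{-1}K,\qquad \mu=\tau\Sigma\boldsymbol y .
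$$

As in [1], we assume that $\Sigma$ is positive definite. Equivalently, the smallest eigenvalue $\lambda$ of $K$ is positive. Given approximations $\tilde K$ and $\tilde M$, the approximate posterior is

$$
\mathcal Q=\mathrm N(\tilde\mu,\tilde\Sigma),\qquad \tilde\Sigma=\tilde K\tilde M^{-1},\qquad \tilde\mu=\tau\tilde\Sigma\boldsymbol y .
$$

We also write $\mathcal P,\mathcal Q$ for the densities, so that $\mathcal D_{KL}(\mathcal P\|\mathcal Q)=E_{\mathcal P}\log(\mathcal P/\mathcal Q)\ge0$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{\max}$ the largest absolute entry of a vector or matrix. We use the elementary inequalities

$$
\|A\|\le\|A\|_F\le n\|A\|_{\max},\qquad
\|ABC\|_F\le\|A\|\,\|B\|_F\,\|C\|,\qquad
|\operatorname{tr}(AB)|\le\|A\|_F\|B\|_F. \tag{2}
$$

### 2.2 Existing divergence bounds

The proof in [1] treats the log-determinant term with the Hoffman–Wielandt inequality. It splits the trace term into three pieces, which are bounded using Weyl's inequality and traces of fourth powers. It handles the mean term with a perturbation bound for matrix inverses. Along the way it assumes that $n^2\varepsilon$ is below the smallest eigenvalues of $K$ and $M$, and its constants involve $\tau$ and $\boldsymbol y$ as well as $K$ and $M$. We know of no other proof of (1).

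Sprungk [2, Theorem 12] bounds the divergence between two posteriors with a common likelihood by using both directed divergences between their priors. His result is far more general, but it carries the reciprocal of the posterior normalizing constant. Here that factor is $\det(M)^{1/2}\exp(\tau\boldsymbol y^TM^{-1}\boldsymbol y/2)$, which can be exponential in $n$.

Daskalakis, Dellaportas and Panos [3] bound the divergence between exact and low-rank marginal likelihoods. They deduce predictive bounds that hold on average, or with high probability, over the data. Bounds quadratic in the matrix error appear in Stephenson, Allison and Pyzer-Knapp [4, Lemma A.6] for centered marginal laws, and in Kassi, Stankewitz and Szabó [5, Theorem 3.1] for banded approximations. The latter bound holds in probability and concerns the reverse divergence for a different approximate posterior, in which only the inverted matrix is replaced.

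Our ingredients are classical. The symmetrized divergence is due to Jeffreys [6], and its freedom from determinants in the Gaussian case is textbook material [7]. We also use the resolvent identity, which is applied to GP posterior means and covariances in, for example, [8, Lemma 2]. Our contribution is the observation that these two tools suffice for (1).

## 3 Covariance approximation using HODLR matrices

A hierarchical off-diagonal low rank (HODLR) matrix is obtained by bisecting the index set recursively. The smallest diagonal blocks are stored densely, and the off-diagonal blocks are stored in factored form. Following [1], we let $\mathcal H$ denote this format, with block ranks determined by the tolerance.

For every $\delta>0$ there is a symmetric $\tilde K\in\mathcal H$ with $\|K-\tilde K\|_{\max}\le\delta$. For example, keep the diagonal blocks, discard the singular values at most $\delta$ in each block above the diagonal, and reflect. The blocks are disjoint, and no entry of a block's error exceeds that error's spectral norm. The matrix $\tau\tilde K+I$ then lies in $\mathcal H$ with the same off-diagonal ranks.

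The theorem in [1] ends with a note on running time, taken from the HODLR literature. We rely on the same result: a symmetric positive definite HODLR matrix with bounded leaf size and off-diagonal ranks can be factored as $WW^T$ in $\mathcal O(n\log^2n)$ operations [9, Section 4.3]. The assembly cost reported there is $\mathcal O(n\log n)$. Here, as in [1], these counts suppress the dependence on the ranks, which vary with the kernel and the tolerance.

## 4 Approximation fidelity

### 4.1 Main bound

Blocks of full rank reproduce $K$ exactly, so a useful guarantee must cover whichever matrix the compression routine returns. The following bound uses only symmetry and the tolerance.

**Lemma 4.1.** Let $\tilde K$ be any symmetric matrix with $\|K-\tilde K\|_{\max}\le\delta\le\lambda/(2n)$, and let $\tilde M=\tau\tilde K+I$. Then $\tilde K$, $\tilde M$ and $\tilde\Sigma$ are symmetric positive definite, and

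$$
\mathcal D_{KL}(\mathcal P\|\mathcal Q)\le\big(1+2\tau\|\boldsymbol y\|^2\big)\Big(\frac{n\delta}{\lambda}\Big)^2. \tag{3}
$$

The theorem of Moran and Wheeler follows at once, without its linear terms.

**Theorem 4.2.** For every $\varepsilon>0$ there are $\tilde K,\tilde M\in\mathcal H$ with $\|K-\tilde K\|_{\max}\le\varepsilon$ and $\|M-\tilde M\|_{\max}\le\varepsilon$ for which (1) holds with

$$
c_1=c_2=0,\qquad c_3=\frac{1+2\tau\|\boldsymbol y\|_{\max}^2}{\lambda^2}.
$$

In particular, $\mathcal D_{KL}(\mathcal P\|\mathcal Q)\to0$ as $\varepsilon\to0$. One may take any symmetric $\tilde K\in\mathcal H$ with entrywise error at most

$$
\delta=\min\Big\{\frac{\varepsilon}{\max(1,\tau)},\ \frac{\lambda}{2n}\Big\},
$$

together with $\tilde M=\tau\tilde K+I$.

*Both proofs are in Section 6.1.*

In the range $n^2\varepsilon<\lambda$ treated in [1], and for $n\ge2$, we have $\delta=\varepsilon/\max(1,\tau)$. This is exactly the tolerance of the FIFA-GP sampler [1, Algorithm 1], whose correctness also rests on $\tilde M=\tau\tilde K+I$. The stronger bound therefore needs no finer compression and no additional running time.

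If a constant depending on $K$ alone is wanted, divide $\delta$ by $(1+2\tau\|\boldsymbol y\|_{\max}^2)^{1/2}$. Then (3) gives $c_3=\lambda^{-2}$.

### 4.2 Additional considerations

Nothing in this subsection is needed for Theorem 4.2.

The calculation in [1] allows $K$ and $M$ to be approximated separately, provided that $\tilde K\tilde M^{-1}$ is symmetric, as it must be for $\mathcal Q$ to exist. Our argument covers this case too. Let $m=1+\tau\lambda$ be the smallest eigenvalue of $M$.

**Lemma 4.3.** Suppose that $\tilde K$, $\tilde M$ and $\tilde K\tilde M^{-1}$ are symmetric, that both entrywise errors are at most $\varepsilon$, and that $n\varepsilon\le\frac12\min(\lambda,m)$. Then $\tilde\Sigma$ is positive definite and

$$
\mathcal D_{KL}(\mathcal P\|\mathcal Q)\le2(1+\tau^{-1})^2\big(1+\tau(3+\tau)\|\boldsymbol y\|^2\big)\Big(\frac{n\varepsilon}{\lambda}\Big)^2 .
$$

*The proof is in Section 6.2.* For $n\ge2$, the restriction on $\varepsilon$ follows from those imposed in [1].

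The order $(n\delta/\lambda)^2$ in (3) cannot be improved in general. Take $\boldsymbol y=0$, $K=\lambda I$ and $\tilde K=K-\delta\mathbf 1\mathbf 1^T$. The two posteriors differ only in their variances along $\mathbf 1$, whose ratio is

$$
t=1+\frac{n\delta}{(\lambda-n\delta)(1+\tau\lambda)}.
$$

Hence, as $\delta\to0$,

$$
\mathcal D_{KL}(\mathcal P\|\mathcal Q)=\tfrac12(t-1-\log t)\sim\frac{(n\delta/\lambda)^2}{4(1+\tau\lambda)^2}.
$$

This example also explains why we do not reproduce the particular constants in the appendix of [1]. Fix $n$ and $\tau=1$, put $\delta=\varepsilon=\lambda/(2n^2)$, and let $\lambda\to0$. The explicit bounds in that appendix tend to zero, while $t\to2n/(2n-1)$ and the divergence has a positive limit. Those constants therefore need a stronger dependence on $\lambda$. The theorem in [1] leaves its constants unspecified and is unaffected.

## 5 Discussion

In the Gaussian KL formula, the log-determinant and trace terms each change at first order in the matrix error, and the two changes cancel. Estimating them separately creates much of the work in [1] and produces the linear terms in (1). In the symmetrized divergence the cancellation happens before any estimate is made.

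Like (1), our bounds concern the conditional law of $\boldsymbol f$ for fixed hyperparameters, in exact arithmetic. They do not address the stationary law of the full Gibbs chain. They are informative when $n\delta$ is small relative to $\lambda$. If a nugget $\nu I$ is included in $K$, as is done in [1], then $\lambda\ge\nu$ and a tolerance can be chosen from (3) without computing any eigenvalues.

## References

[1] K. R. Moran and M. W. Wheeler. Fast increased fidelity approximate Gibbs samplers for Bayesian Gaussian process regression. arXiv:2006.06537, 2020. Journal version: *J. R. Stat. Soc. B* 84 (2022), 1198–1228. Our numbering and comparisons refer only to the 2020 preprint.

[2] B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* 36 (2020). arXiv:1906.07120.

[3] C. Daskalakis, P. Dellaportas and A. Panos. How good are low-rank approximations in Gaussian process regression? *Proc. AAAI*, 2022. arXiv:2112.06410.

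[4] A. Stephenson, R. Allison and E. Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036, 2022.

[5] O. Kassi, B. Stankewitz and B. Szabó. Posterior contraction rates for banded approximations of Gaussian processes. arXiv:2611.16482, 2026.

[6] H. Jeffreys. An invariant form for the prior probability in estimation problems. *Proc. R. Soc. Lond. A* 186 (1946), 453–461.

[7] S. Kullback. *Information Theory and Statistics*. Wiley, 1959.

[8] W. W. L. Nuijten, E. G. van Pelt, A. Podusenko, İ. Şenöz and W. M. Kouw. A factor graph approach to scalable multi-output Gaussian process regression. arXiv:2608.11917, 2026.

[9] S. Ambikasaran, M. O'Neil and K. R. Singh. Fast symmetric factorization of hierarchical matrices with applications. arXiv:1405.0223, 2014.

## 6 Appendix

### 6.1 Proofs

**Proof of Lemma 4.1.** Put $R=K\tilde M-M\tilde K$. Here $R=K-\tilde K$, so $\|R\|\le\|R\|_F\le n\delta\le\lambda/2$, and hence $\tilde K\succeq\frac\lambda2I$. Thus $\tilde M\succeq I$ and $\tilde\Sigma^{-1}=\tau I+\tilde K^{-1}\succeq\tau I$, and likewise for $M$ and $\Sigma^{-1}$. In particular, $\|\mu\|,\|\tilde\mu\|\le\|\boldsymbol y\|$.

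Multiplying out the right-hand sides verifies that

$$
D:=\tilde\Sigma^{-1}-\Sigma^{-1}=K^{-1}R\tilde K^{-1},\qquad
\Delta:=\Sigma-\tilde\Sigma=M^{-1}R\tilde M^{-1}. \tag{4}
$$

By (2), $\|D\|_F\le2n\delta/\lambda^2$ and $\|\Delta\|_F\le n\delta$.

Since $\Sigma^{-1}\mu=\tau\boldsymbol y=\tilde\Sigma^{-1}\tilde\mu$, the function $\log(\mathcal P/\mathcal Q)$ equals $\frac12\boldsymbol f^TD\boldsymbol f$ plus a constant. Adding $\mathcal D_{KL}(\mathcal Q\|\mathcal P)\ge0$ cancels the constant. As $D$ is symmetric and $\mu-\tilde\mu=\tau\Delta\boldsymbol y$, we obtain

$$
\begin{aligned}
2\,\mathcal D_{KL}(\mathcal P\|\mathcal Q)
&\le E_{\mathcal P}[\boldsymbol f^TD\boldsymbol f]-E_{\mathcal Q}[\boldsymbol f^TD\boldsymbol f]\\
&=\operatorname{tr}(D\Delta)+(\mu+\tilde\mu)^TD(\mu-\tilde\mu)\\
&\le\|D\|_F\|\Delta\|_F\big(1+\tau\|\mu+\tilde\mu\|\,\|\boldsymbol y\|\big).
\end{aligned} \tag{5}
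$$

Inserting the bounds on $D$, $\Delta$, $\mu$ and $\tilde\mu$ gives (3). ∎

**Proof of Theorem 4.2.** The stated pair exists by Section 3, and its entrywise errors are at most $\delta\le\varepsilon$ and $\tau\delta\le\varepsilon$. Apply Lemma 4.1 and use $1+2\tau\|\boldsymbol y\|^2\le n(1+2\tau\|\boldsymbol y\|_{\max}^2)$. ∎

### 6.2 Separately approximated matrices

**Proof of Lemma 4.3.** The errors $A=\tilde K-K$ and $B=\tilde M-M$ have Frobenius norm at most $n\varepsilon$, so $\tilde K\succeq\frac\lambda2I$ and $\tilde M\succeq\frac m2I$. The symmetric matrix $\tilde\Sigma$ is similar to $\tilde M^{-1/2}\tilde K\tilde M^{-1/2}$ and is therefore positive definite.

Neither (4) nor (5) uses the relation $\tilde M=\tau\tilde K+I$, so both hold with $R=K\tilde M-M\tilde K=KB-MA$. Since $\|\Sigma^{-1}\|=m/\lambda$ and $\|\Sigma\|\le\tau^{-1}$,

$$
\|D\|_F=\|(B-\Sigma^{-1}A)\tilde K^{-1}\|_F\le\frac{2(\lambda+m)n\varepsilon}{\lambda^2},\qquad
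\|\Delta\|_F=\|(\Sigma B-A)\tilde M^{-1}\|_F\le\frac{2(1+\tau^{-1})n\varepsilon}{m}.
$$

The second bound gives $\tau\|\Delta\|\le1+\tau$, and so $\|\mu+\tilde\mu\|=\|2\mu-\tau\Delta\boldsymbol y\|\le(3+\tau)\|\boldsymbol y\|$. Substitute these three estimates in (5) and use $(\lambda+m)/m\le1+\tau^{-1}$. ∎
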